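# Coordination in Replicable Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $k$ labs has a statistical problem that it can solve replicably from $n$ samples. Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi showed that $\widetilde O(nk)$ samples make all $k$ answers replicate jointly if the labs pool their data, whereas $\Omega(nk^2)$ are needed if they answer one after another. We ask how much coordination is needed to get from the second bound to the first, and we answer the question for two measures of coordination.

First, let an arbitrary directed graph specify whose data each lab may see. We show that the sample complexity of $\rho$-replicable composition is $n\rho^{-2}\big(\min\sum_C\sqrt{|C|}\big)^2$ up to one factor of $\log k$. The minimum is over partitions of the labs into groups $C$ whose members all see one another. For many natural graphs the logarithm disappears. For constant $\rho$, the complexity is $\Theta(nkR)$ with $R$ rounds of adaptivity and $\Theta(nk^2/(L+1))$ with lookahead $L$. It is $\Theta(nk^2/\log k)$ even when every lab sees a random 99% of the others. The lower bound extracts a fractional clique cover from the Efron–Stein spectrum of the region where an algorithm fails to replicate.

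Second, let a coordinator who sees all the data broadcast $b$ bits. We show that the sample complexity is $\Theta\big(\rho^{-2}(nk+nk^2/(b+1))\big)$. The labs can also attain this bound by themselves, in one round, with a logarithmic factor more bits. Both upper bounds are black-box, and both results extend to problems of different sample complexities.

## 1 Introduction

An algorithm is *replicable* if two runs that share their random bits, but use independent samples from the same distribution, return the same output with high probability [ILPS22]. A study usually reports many conclusions, so it matters how this guarantee composes. Running $k$ replicable algorithms side by side multiplies the probability of disagreement by $k$, and compensating for this multiplies the sample size by $k^2$.

Banihashem et al. [BBE+26], answering a question of Bun et al. [BGH+23], reduced this overhead to $\widetilde O(k)$. They also proved that $k^2$ is unavoidable when each answer is due before the next problem arrives. They explain the gap by coordination: algorithms that run together can arrange to disagree with their replicas on the same occasions. Their construction makes full use of this freedom, since every answer depends on all of the data. This suggests a quantitative question.

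> **Question.** How much coordination does replicable composition need? Whose data must each of the $k$ algorithms see, and how many bits must they exchange?

We think of the algorithms as $k$ labs with shared randomness. Lab $i$ could solve its own problem replicably from $n_i$ samples.

**Visibility.** One might expect the sample complexity to fall as each lab sees more of the data. We show that it is governed instead by the *cliques*, the sets of labs that all see one another. Up to a logarithmic factor, the best strategy is to partition the labs into cliques, coordinate inside each clique, and ignore everything else.

**Communication.** We show that samples and bits trade off inversely. With $n_i=n$ and $1\le b\le k$ bits of coordination, the overhead is $\Theta(k^2/b)$. So a constant number of bits per lab is necessary and sufficient for linear composition.

In summary, our contributions are the following.

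- We determine the sample complexity of composition on every visibility graph up to a factor $O(\log k)$. We determine it up to a constant for batches, lookahead, random graphs and vertex-transitive networks. The upper and lower bounds of [BBE+26] correspond to the complete graph and the transitive tournament.
- We determine the trade-off between samples and bits up to a constant factor, simultaneously in $k$, $b$, $\rho$ and all the $n_i$. The lower bound holds even if each lab also sees the data of all earlier labs.

## 2 Our Results

Our upper bounds apply to arbitrary problems, and our lower bounds are proved for coin problems. We fix the two settings here. Formal definitions are in Section 4.

- **Setting (U).** Each problem $\mathcal T_i$ has a $0.01$-replicable algorithm $\mathcal A_i$ with finite output space, sample complexity $n_i$ and failure probability $\beta_i$. We are given $\rho\in(0,1/2)$, and lab $i$ must fail with probability at most $4\beta_i$.
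- **Setting (L).** Each $\mathcal T_i$ is the threshold problem with gap $\tau_i\le 1/4$, and $n_i=\tau_i^{-2}$. We are given $\rho\in(0,10^{-3}]$, and each lab must fail with probability at most $1/10$.

The threshold problem has a $0.01$-replicable algorithm with $O(\tau^{-2})$ samples and failure probability $10^{-4}$. A lower bound in (L) therefore limits what is possible in (U).

### 2.1 Composition with Limited Visibility

A *visibility graph* $G$ assigns to each lab $i$ a set $N(i)\subseteq[k]$ containing $i$. An algorithm is *$G$-local* if the answer of lab $i$ depends only on the shared randomness and the samples of the labs in $N(i)$. A *clique* is a set $C$ with $C\subseteq N(i)$ for every $i\in C$. Write $n(C)=\sum_{i\in C}n_i$, and define

$$
\Lambda(G)=\min_{\mathcal P}\sum_{C\in\mathcal P}\sqrt{n(C)},
\qquad
\kappa(G)=\min_{\mathbf C}\sum_{i=1}^k\frac{n_i}{\Pr[i\in\mathbf C]} .
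$$

Here $\mathcal P$ ranges over partitions of $[k]$ into cliques, and $\mathbf C$ ranges over random cliques.

**Theorem 1 (Main Theorem).** *Let $G$ be any visibility graph.*

1. *In (U), there is a $\rho$-replicable $G$-local algorithm with $O(\Lambda(G)^2/\rho^2)$ samples per lab.*
2. *In (L), every $\rho$-replicable $G$-local algorithm uses $\Omega(\kappa(G)/\rho^2)$ samples per lab.*
3. *We have $\kappa(G)\le\Lambda(G)^2\le(1+\ln k)\,\kappa(G)$.*

For the complete graph, both bounds are of order $\sum_i n_i/\rho^2$. For the online order $N(i)=\{1,\dots,i\}$, both are of order $(\sum_i\sqrt{n_i})^2/\rho^2$. Already in these two cases, the theorem removes the logarithmic factors from the upper bound of [BBE+26] and adds the dependence on $\rho$ to their lower bound.

**Applications.** Let $\omega$ be the size of the largest clique.

**Corollary 2.** *Let $n_i=n$ for all $i$. For each graph in the following table, both bounds in Theorem 1 are $\Theta(nk^2/(\omega\rho^2))$.*

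| What a lab sees | $\omega$ | Samples per lab |
|---|---|---|
| Its own batch and all earlier ones, out of $R$ equal batches | $k/R$ | $\Theta(nkR/\rho^2)$ |
| All earlier labs and the next $L<k$ labs | $L+1$ | $\Theta(nk^2/((L+1)\rho^2))$ |
| Any set of labs, provided no two labs see each other | $1$ | $\Theta(nk^2/\rho^2)$ |
| Each other lab independently with probability $0.99$ (with high probability over $G$) | $\Theta(\log k)$ | $\Theta(nk^2/(\rho^2\log k))$ |
| All labs within distance $t$ in a vertex-transitive network | $\omega_t$ | $\Theta(nk^2/(\omega_t\rho^2))$ |

*Here $\omega_t$ is the largest number of nodes with pairwise distances at most $t$.*

**Why the online argument does not suffice.** The lower bound of [BBE+26] reveals the labs in order and shows that their disagreements accumulate. It applies to sets of labs on which visibility is acyclic. In the random graph of the table, or in a random tournament, all such sets have size $O(\log k)$, although the true overhead is nearly quadratic.

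**Our approach.** We draw the biases $\theta_1,\dots,\theta_k$ of the coins at random. Let $h(\theta)$ be a Lipschitz indicator of the region where the algorithm has no dominant output. With $m$ samples, replicability gives $\|h\|^2=O(\rho)$ and $\|\nabla h\|^2=O(\rho m)$.

As $\theta_i$ increases, lab $i$ must at some point be undecided. There $h=1$, whatever the coordinates outside $N(i)$ are. This forces $h$ to have Efron–Stein weight on sets $U$ with $i\in U\subseteq N(i)$. For any fixed $U$, the labs satisfying $i\in U\subseteq N(i)$ form a clique. Hence the spectrum of $h$ defines a random clique, and this random clique certifies that $\kappa(G)=O(\rho^2m)$.

### 2.2 Composition with Limited Communication

In a *$b$-bit algorithm*, a coordinator sees all the samples and broadcasts a message of expected length at most $b$. Each lab then answers from its own sample, the message and the shared randomness. Only the answers have to replicate. The message may differ between runs.

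**Theorem 3.** *For $b\ge0$, let*
$$
m_b=\frac1{\rho^2}\left(\sum_{i}n_i+\frac{\big(\sum_i\sqrt{n_i}\big)^2}{b+1}\right).
$$

1. *In (U), there is a $\rho$-replicable $b$-bit algorithm with $O(m_b)$ samples per lab.*
2. *The same bound holds with no coordinator, after one round in which each lab either stays silent or writes on a public board. In expectation, $O(b)$ labs write, and they write $O(b\log(k/\rho))$ bits in total, including their names.*
3. *In (L), every $\rho$-replicable $b$-bit algorithm uses $\Omega(m_b)$ samples per lab. This holds even if lab $i$ also sees the samples of labs $1,\dots,i-1$.*

A coordinator can simulate any interactive protocol, so part 3 covers all protocols whose transcripts can be encoded in $b$ bits. It also gives the advice complexity of online composition: $b\le k$ bits of advice about the future save a factor of $\Theta(b+1)$.

**Our approach.** We reduce composition to jointly rounding a few real numbers per lab. Our rounding commutes with integer shifts, so a lab whose numbers are integers does not need to speak or listen. Each lab first applies a staircase function, which makes its numbers integral with probability $1-O(\delta)$ and increases their variance by a factor $1/\delta$.

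The lower bound describes the data of one lab, conditioned on the answers, in two ways. Replicability makes its density close to a smooth function. A short message makes its density close to a normalized indicator function. The two descriptions are compatible only if the product of samples and bits is large.

**Limitations.** Our algorithms are not computationally efficient. For general $G$ we do not close the logarithmic gap in Theorem 1. We also do not determine the value of $b$ bits on visibility graphs with cycles.

### Organization

Section 3 discusses related work and Section 4 gives definitions. Section 5 proves the upper bounds. Sections 6 and 7 prove the two lower bounds. Section 8 proves a rounding lemma, compares $\kappa$ with $\Lambda$, and derives Corollary 2.

## 3 Related Work

**Replicability and composition.** Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] introduced replicability and proved the lower bound for one coin. They also amplified replicability by trying several seeds and looking for a frequent output, an idea that we reuse. Nearly linear bounds for $k$ means appear in [KVYZ23, HIK+24], and nearly matching lower bounds in [BGH+23, HIK+24]. Deb and Banerjee [DB26] recently used the orthogonality of the scores of different arms in a lower bound for replicable bandits, and our gradient bound (3) rests on the same fact. The closest work is [BBE+26], whose phantom run we use in Section 7. To our knowledge, neither general visibility graphs nor bounded communication has been studied for replicable composition.

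**Foams.** Hopkins, Impagliazzo, Kane, Liu and Ye [HIK+24] connected replicable mean estimation to tilings of small surface area. Our rounding step is the spherical cube construction of Kindler, O'Donnell, Rao and Wigderson [KORW08]. Braverman and Minzer [BM20] showed that requiring permutation symmetry destroys most of its advantage. Our results concern two different restrictions, locality and communication.

**Side information.** Clique covers give upper bounds in index coding [BBJK11], where algebraic schemes can do much better. Cliques also give the natural strategies in hat games on graphs [Fei10], where the players likewise try to make their errors coincide. Theorem 1 shows that for replicable composition, clique covers are nearly optimal on every graph.

**Techniques.** Projecting one function onto a subspace for each vertex, as in Section 6, is in the spirit of the Lovász theta function [Lov79]. Section 7 uses the subadditivity of Gaussian rotation sensitivity [KKO18], the chain rule as it is used in parallel repetition [Raz98, Hol09], and the Modica–Mortola estimate for the energy of a phase transition [MM77].

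## 4 Preliminaries

**Statistical problems.** A statistical problem specifies a set of valid outputs for every distribution on its domain. We have $k$ problems $\mathcal T_i$ with domains $\mathcal X_i$, and an unknown distribution $D$ on $\mathcal X_1\times\dots\times\mathcal X_k$. The sample $S$ consists of $m$ independent draws from $D$, and lab $i$ holds their $i$-th coordinates $S_i$. Lab $i$ *fails* if its answer is invalid for $\mathcal T_i$ on the $i$-th marginal of $D$. All guarantees must hold for every $D$. Equal coordinates model one common dataset, and independent coordinates model a fresh dataset for each problem.

**Definition (Replicability [ILPS22]).** An algorithm $\mathcal A$ is *$\rho$-replicable* if $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$ for every $D$. Here $S,S'\sim D^m$ are independent and $r$ is the internal randomness.

We apply this definition to the vector of all $k$ answers. The string $r$ is known to every lab.

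**Messages.** The coordinator's message $a=a(S;r)$ belongs to a fixed prefix-free set of binary strings and satisfies $\mathbb E|a|\le b$. The set may consist of the empty string alone.

**The threshold problem.** The samples are Bernoulli with mean $p$. The answer must be $+$ if $p\ge1/2+\tau$ and $-$ if $p\le1/2-\tau$. Otherwise both answers are valid. One solution compares the mean of $n$ samples with a shared uniform threshold in $[1/2-\tau/2,\,1/2+\tau/2]$. It is $1/(\tau\sqrt n)$-replicable and fails with probability at most $1/(n\tau^2)$.

**Standard facts.** For independent $\theta_1,\dots,\theta_k$, every square-integrable $h(\theta)$ has an *Efron–Stein decomposition* $h=\sum_{U\subseteq[k]}h^U$ [ES81]. The terms are orthogonal, and $\mathbb E[h\mid\theta_V]=\sum_{U\subseteq V}h^U$ for every $V\subseteq[k]$.

We measure relative entropy in nats. We use its chain rule, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the inequality $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\,\|\,q)$. We write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$, and $\gamma$ for the standard Gaussian measure on $\mathbb R$.

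## 5 Composition with Limited Coordination

One algorithm gives all of our upper bounds. We begin with its two tools. The first is essentially due to [KORW08], and we include a proof in Section 8.1.

**Lemma 4.** *There is a random map $\mathrm{Round}:\mathbb R^k\to\mathbb R^k$ such that, for all $z,z'\in\mathbb R^k$ and $e\in\mathbb Z^k$, almost surely*
$$
\|\mathrm{Round}(z)-z\|_\infty<\tfrac12
\quad\text{and}\quad
\mathrm{Round}(z+e)=\mathrm{Round}(z)+e,
$$
*and $\Pr[\mathrm{Round}(z)\neq\mathrm{Round}(z')]\le2\pi\|z-z'\|_2$.*

The second tool is the staircase $g_\delta(t)=\lfloor t\rfloor+\min\{1,(t-\lfloor t\rfloor)/\delta\}$, where $\delta\in(0,1]$.

**Lemma 5.** *Let $s$ be uniform in $[0,1)$, and let $\Gamma(t)=g_\delta(t+s)-g_\delta(s)$. Then $\Gamma(0)=0$, and for all $t,t'$,*
$$
|\Gamma(t)-t|\le1,\qquad
\Pr[\Gamma(t)\notin\mathbb Z]\le2\delta,\qquad
\mathbb E(\Gamma(t)-\Gamma(t'))^2\le (t-t')^2/\delta .
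$$

*Proof.* The first bound holds because $0\le g_\delta(x)-x\le1$. The second holds because $g_\delta(x)$ is an integer unless the fractional part of $x$ lies in $(0,\delta)$. For the third, note that $g_\delta$ is continuous and piecewise linear, and that $\mathbb E\,g_\delta'(x+s)^2=1/\delta$ for every $x$. Now apply Cauchy–Schwarz to $\int_{t'}^{t}g_\delta'(x+s)\,dx$. ∎

Lab $i$ splits its sample into $T_i=\lfloor m/n_i\rfloor$ blocks of size $n_i$. For a seed $r$, let $\hat p_{i,r}$ be the empirical distribution of the outputs of $\mathcal A_i(\cdot\,;r)$ on these blocks. Let $v_i(r)=\max_y\hat p_{i,r}(y)$. Call $S_i$ *good* if $\Pr_r[v_i(r)<0.9]\le1/4$. This property depends only on $S_i$.

**Lemma 6.** *The sample $S_i$ is good with probability at least $1-8000/T_i$. If $\hat p'_{i,r}$ is computed from an independent sample and $\Delta_i^2=\mathbb E_r\|\hat p_{i,r}-\hat p'_{i,r}\|_2^2$, then $\mathbb E\Delta_i^2\le2/T_i$.*

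*Proof.* Let $p_r$ be the output distribution of $\mathcal A_i(\cdot\,;r)$ on a random block. For every $r$, the vector $\hat p_{i,r}$ has mean $p_r$, and $\mathbb E\|\hat p_{i,r}-p_r\|_2^2\le1/T_i$. This gives the second claim.

By replicability, $\mathbb E_r\max_yp_r(y)\ge\mathbb E_r\|p_r\|_2^2\ge0.99$. Hence $\max_yp_r(y)<0.95$ for at most a $1/5$ fraction of the seeds. If $S_i$ is not good, then $\|\hat p_{i,r}-p_r\|_2\ge1/20$ for at least a $1/20$ fraction of the seeds, so $\mathbb E_r\|\hat p_{i,r}-p_r\|_2^2\ge1/8000$. Markov's inequality gives the first claim. ∎

Let $\chi(v)=\operatorname{clip}(18-20v)$. It equals $1$ for $v\le0.85$ and $0$ for $v\ge0.9$.

> **Algorithm 1.** The parameters are $\delta_1,\dots,\delta_k\in(0,1]$ and an integer $Q\ge2$. The shared randomness consists of seeds $r_{ij}$ for $\mathcal A_i$ ($j\ge0$), uniform shifts $s_{ij}\in[0,1)$ ($j\ge1$), and the map $\mathrm{Round}$, all independent.
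>
> 1. For $j\ge1$, set $t_{ij}=20\,v_i(r_{ij})\prod_{1\le l<j}\chi(v_i(r_{il}))$ if $S_i$ is good, and $t_{ij}=0$ otherwise.
> 2. Let $z_{ij}$ be $g_{\delta_i}(t_{ij}+s_{ij})-g_{\delta_i}(s_{ij})$, rounded down to a multiple of $1/Q$.
> 3. For each $j$, let $z_j=(z_{1j},\dots,z_{kj})$ and $(w_{1j},\dots,w_{kj})=\mathrm{Round}(z_j)$.
> 4. If $S_i$ is good, lab $i$ takes the least $j$ with $w_{ij}>14.5$ and outputs the most frequent answer of $\mathcal A_i(\cdot\,;r_{ij})$ on its blocks. Otherwise it outputs the answer of $\mathcal A_i(\cdot\,;r_{i0})$ on its first block.

**Proposition 7.** *There is an absolute constant $c$ such that the following holds in (U). If $m\ge c\rho^{-2}\sum_in_i/\delta_i$ and $Q=\lceil c\sqrt k/\rho\rceil$, then Algorithm 1 is $\rho$-replicable, lab $i$ fails with probability at most $4\beta_i$, and*
$$
\Pr[z_{ij}\notin\mathbb Z]\le2\delta_i4^{1-j}.\tag{1}
$$

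*Proof.* Fix a good $S_i$, and let $M_i$ be the least $j\ge1$ with $v_i(r_{ij})\ge0.9$. The event $M_i\ge j$ has probability at most $4^{1-j}$ and is independent of $r_{ij}$. For $j>M_i$ we have $t_{ij}=z_{ij}=0$. Together with Lemma 5, this proves (1).

Lemmas 4 and 5 give $|w_{ij}-t_{ij}|\le1+1/Q+1/2\le2$. At the least $j\ge1$ with $v_i(r_{ij})\ge0.85$, we have $t_{ij}\ge17$ and hence $w_{ij}>14.5$. So the index $J_i$ chosen in step 4 exists, and $J_i\le M_i$. Moreover $t_{iJ_i}>12.5$, so the answer of lab $i$ occurs on more than $5/8$ of its blocks.

**Failure probability.** For a random sample and a random seed, Markov's inequality shows that more than half of the blocks give invalid answers with probability at most $2\beta_i$. So the probability that $S_i$ is good and lab $i$ fails is at most $\sum_{j\ge1}4^{1-j}\cdot2\beta_i\le3\beta_i$. The other case of step 4 contributes at most $\beta_i$.

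**Replicability.** Use primes for the second run. Fix both samples, and suppose that all $S_i$ and $S'_i$ are good.

The number $t_{ij}/20$ is a product of $j$ factors that depend on independent seeds. In both runs, the first $j-1$ factors have $L^2$ norm at most $1/2$, and the last is at most $1$. Since $|v_i(r)-v_i'(r)|\le\|\hat p_{i,r}-\hat p'_{i,r}\|_2$, corresponding factors differ by at most $20\Delta_i$ in $L^2$. Replacing the factors one at a time gives
$$
\big(\mathbb E(t_{ij}-t'_{ij})^2\big)^{1/2}\le20\cdot j\cdot20\Delta_i\cdot2^{2-j}=1600\,j2^{-j}\Delta_i .
$$
Rounding down in step 2 changes the difference between the runs by at most $1/Q$. It has no effect if $t_{ij}=t'_{ij}=0$. By Lemma 5,
$$
\mathbb E\|z_j-z'_j\|_2\le1600\,j2^{-j}\Big(\sum_i\frac{\Delta_i^2}{\delta_i}\Big)^{1/2}+\frac{\sqrt{2k\,4^{1-j}}}{Q}.
$$
By Lemma 4 and a union bound over $j$, the arrays $w$ and $w'$ differ with probability $O\big((\sum_i\Delta_i^2/\delta_i)^{1/2}+\sqrt k/Q\big)$.

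If $w=w'$, then both runs choose the same indices $J_i$. If lab $i$ still gives different answers, then $\|\hat p_{i,r_{ij}}-\hat p'_{i,r_{ij}}\|_2\ge1/4$ for some $j\le M_i$. This has probability at most $\sum_j4^{1-j}\cdot16\Delta_i^2=O(\Delta_i^2)$.

Now average over the samples, using Lemma 6, Jensen's inequality and $T_i\ge m/(2n_i)$. The two runs disagree with probability
$$
O\left(\Big(\sum_i\frac{n_i}{\delta_im}\Big)^{1/2}+\sum_i\frac{n_i}m+\frac{\sqrt k}Q\right),
$$
which is at most $\rho$ when $c$ is large enough. ∎

### 5.1 Application: Limited Visibility

*Proof of Theorem 1, part 1.* Take a partition attaining $\Lambda=\Lambda(G)$. On each of its cliques $C$, run Algorithm 1 with all $\delta_i=1$ and replicability parameter $\rho_C=\rho\sqrt{n(C)}/\Lambda$. Every member of $C$ sees all the data that this computation uses. The parameters $\rho_C$ sum to $\rho$, and each clique needs $O(n(C)/\rho_C^2)=O(\Lambda^2/\rho^2)$ samples. ∎

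For $R$ equal batches, the bound $O(nkR/\rho^2)$ also holds when each batch is chosen adaptively and receives fresh samples, as in the game of [BBE+26]. As long as the two runs have agreed, they face the same next batch, so the same union bound applies.

### 5.2 Application: Limited Communication

*Proof of Theorem 3, parts 1 and 2.* If $b<2$, send nothing and apply Theorem 1 with $N(i)=\{i\}$. Otherwise, run Algorithm 1 with
$$
\delta_i=\min\Big\{1,\ \frac{b\sqrt{n_i}}{12\sum_l\sqrt{n_l}}\Big\}.
$$
Then $\sum_in_i/\delta_i\le\sum_in_i+12(\sum_i\sqrt{n_i})^2/b$, so $O(m_b)$ samples suffice. Let $F$ be the set of pairs $(i,j)$ with $z_{ij}\notin\mathbb Z$. By (1), $\mathbb E|F|\le3\sum_i\delta_i\le b/4$. Steps 1 and 2 are local, so it remains to let lab $i$ learn which of its $w_{ij}$ exceed $14.5$.

**With a coordinator.** If $z_{ij}$ is an integer, then $w_{ij}>14.5$ exactly when $z_{ij}\ge15$. So only the pairs in $F$ need help, and each lab knows which of its own pairs lie in $F$. We use the standard hashing solution to the retrieval problem (see [DP08]). The shared randomness includes independent tables $H_1,H_2,\dots$ of uniform bits, indexed by pairs. The coordinator sends the least $\ell$ such that $H_\ell(i,j)=\mathbf 1[w_{ij}>14.5]$ for all $(i,j)\in F$. Given $F$, this index has mean $2^{|F|}$. Its Elias code has length at most $2\log_2\ell+1$, so the expected length is at most $2\,\mathbb E|F|+1\le b$.

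**With a public board.** For each $(i,j)\in F$, lab $i$ writes $i$, then $j$ in unary, and then the fractional part of $z_{ij}$. This takes $j+O(\log(k/\rho))$ bits. By (1), the expected total is $O(b\log(k/\rho))$. Every lab now knows each $z_j$ modulo $\mathbb Z^k$. By Lemma 4 this determines $\mathrm{Round}(z_j)-z_j$, so lab $i$ can compute $w_{ij}$. ∎

## 6 Lower Bound for Limited Visibility

We prove part 2 of Theorem 1 in the explicit form
$$
\kappa(G)\le(420\rho)^2\,m.\tag{2}
$$

Let $\mathcal A$ be a $\rho$-replicable $G$-local algorithm in (L). Draw each $\theta_i$ independently and uniformly from $I_i=[1/2-\tau_i,\,1/2+\tau_i]$. Let $D_\theta$ be the product of the Bernoulli distributions with means $\theta_i$. In this section, $\|\cdot\|$ is the $L^2$ norm over the pair $(r,\theta)$. Define
$$
P_y(r,\theta)=\Pr_{S\sim D_\theta^m}[\mathcal A(S;r)=y],\qquad
\phi=\max_{y\in\{+,-\}^k}P_y,\qquad
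h=\operatorname{clip}(3-4\phi).
$$
Thus $h=1$ where $\phi\le1/2$, and $h=0$ where $\phi\ge3/4$. We write $\partial_i$ for $\partial/\partial\theta_i$.

The first lemma uses only replicability.

**Lemma 8.** *The function $h$ is Lipschitz in $\theta$. Moreover, $\|h\|^2\le\mathbb Eh\le2\rho$ and $\sum_i\|\partial_ih\|^2\le86\rho m$.*

*Proof.* Since $\phi\ge\sum_yP_y^2$, replicability gives $\mathbb E[1-\phi]\le\rho$. As $h^2\le h\le2(1-\phi)$, the bounds on $\|h\|^2$ and $\mathbb Eh$ follow. Markov's inequality also gives $\Pr[\phi\le3/4]\le4\rho$.

Let $K_i$ be the number of ones in $S_i$. Then
$$
\partial_iP_y=\mathbb E_S\Big[\mathbf 1[\mathcal A(S;r)=y]\cdot\frac{K_i-m\theta_i}{\theta_i(1-\theta_i)}\Big].
$$
The $k$ fractions are independent and centered, with variances $m/(\theta_i(1-\theta_i))\le16m/3$. The indicator has variance at most $1/4$. By Bessel's inequality,
$$
\sum_i(\partial_iP_y)^2\le4m/3.\tag{3}
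$$
Hence $\phi$ is $\sqrt{4m/3}$-Lipschitz, and $\sum_i(\partial_ih)^2\le64m/3$ almost everywhere. The gradient of $h$ vanishes where $\phi>3/4$. Therefore $\sum_i\|\partial_ih\|^2\le4\rho\cdot64m/3\le86\rho m$. ∎

The second lemma brings in locality and correctness. Define
$$
h_i=\mathbb E[h\mid r,\theta_{N(i)}],\qquad
u_i=h_i-\mathbb E[h\mid r,\theta_{N(i)\setminus\{i\}}].
$$

**Lemma 9.** *For every $i$, we have $\|u_i\|\,\|\partial_ih\|\ge1/(32\tau_i)$.*

*Proof.* Let $q_i(r,\theta)$ be the probability that lab $i$ answers $+$. It is continuous in $\theta$. Since $\mathcal A$ is $G$-local, it depends only on $r$ and $\theta_{N(i)}$. Suppose that $q_i=1/2$ at some point. Then $P_y\le1/2$ for all $y$, and this remains true for all values of the coordinates outside $N(i)$. Hence $h_i=1$ at that point.

A *line* is obtained by fixing $r$ and all $\theta_j$ with $j\ne i$, and letting $\theta_i$ range over $I_i$. Choose a line at random. By correctness and Markov's inequality, $q_i>1/2$ at its left endpoint with probability at most $1/5$. Likewise, $q_i<1/2$ at its right endpoint with probability at most $1/5$. By Lemma 8, the average of $h_i$ on the line exceeds $1/2$ with probability at most $4\rho\le1/10$.

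With probability at least $1/2$, none of these three events occurs. On such a line, $q_i$ takes the value $1/2$, and there $u_i\ge1/2$. The function $u_i$ is continuous and has mean zero on the line, so it also vanishes somewhere on it. Therefore
$$
\frac14\le\int_{I_i}|\partial_i(u_i^2)|\,d\theta_i=4\tau_i\,\mathbb E_{\theta_i}|u_i\,\partial_iu_i| .
$$
Averaging over lines and applying Cauchy–Schwarz gives $1/8\le4\tau_i\|u_i\|\,\|\partial_iu_i\|$. Finally, $\partial_iu_i=\mathbb E[\partial_ih\mid r,\theta_{N(i)}]$, so $\|\partial_iu_i\|\le\|\partial_ih\|$. ∎

In particular, $\|h\|>0$. The third lemma produces the cliques.

**Lemma 10.** *There is a random clique $\mathbf C$ with $\Pr[i\in\mathbf C]=\|u_i\|^2/\|h\|^2$ for every $i$.*

*Proof.* For each $r$, take the Efron–Stein decomposition $h=\sum_Uh^U$ with respect to $\theta$. Then
$$
u_i=\sum_{U:\ i\in U\subseteq N(i)}h^U .
$$
Draw a set $\mathbf U$ with $\Pr[\mathbf U=U]=\|h^U\|^2/\|h\|^2$, and let
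$$
\mathbf C=\{i:\ i\in\mathbf U\subseteq N(i)\}.
$$
If $i,j\in\mathbf C$, then $j\in\mathbf U\subseteq N(i)$. So $\mathbf C$ is a clique, possibly empty. The formula for $\Pr[i\in\mathbf C]$ follows from orthogonality. ∎

*Proof of (2).* Recall that $n_i=\tau_i^{-2}$. By Lemmas 10, 9 and 8, in this order,
$$
\kappa(G)\le\|h\|^2\sum_i\frac{n_i}{\|u_i\|^2}
\le1024\,\|h\|^2\sum_i\|\partial_ih\|^2
\le1024\cdot2\rho\cdot86\rho m\le(420\rho)^2m.\qquad∎
$$

## 7 Lower Bound for Limited Communication

We first prove an inequality in Gaussian space, and then reduce part 3 of Theorem 3 to it. In this section, the norm of a function on $\mathbb R$ is its $L^2(\gamma)$ norm.

### 7.1 Smooth Functions Are Far from Indicators

**Lemma 11.** *Let $A\subseteq\mathbb R$ satisfy $1/4\le\gamma(A)\le3/4$. Let $u\ge0$ be Lipschitz, and put $d=\|u-\mathbf 1_A/\sqrt{\gamma(A)}\|$. Then $8d^2+21\,d\,\|u'\|\ge1$.*

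*Proof.* Let $v=\min\{1,\sqrt{\gamma(A)}\,u\}$. Then $\|v-\mathbf 1_A\|\le d$ and $|v'|\le|u'|$ almost everywhere. Define
$$
V(t)=4\int_0^{v(t)}\min\{s,1-s\}\,ds .
$$
We have $0\le V\le2v^2$ and $0\le1-V\le2(1-v)^2$. It follows that $\int|V-\mathbf 1_A|\,d\gamma\le2d^2$. Also $|V'|\le4|v-\mathbf 1_A|\,|v'|$, so $\int|V'|\,d\gamma\le4d\|u'\|$.

The Gaussian tail $\gamma([|t|,\infty))$ is at most $\sqrt{\pi/2}$ times the Gaussian density at $t$. Hence $\int|V-V(0)|\,d\gamma\le\sqrt{\pi/2}\int|V'|\,d\gamma$. On the other hand, $\mathbf 1_A$ is at $L^1(\gamma)$ distance at least $1/4$ from every constant. Thus $1/4\le2d^2+4\sqrt{\pi/2}\,d\|u'\|$, which implies the claim. ∎

### 7.2 An Inequality in Gaussian Space

Let $X,Z\sim\gamma^k$ and a random seed $W$ be independent. For $\alpha\in\mathbb R^k$, define $X^\alpha$ by $X^\alpha_i=X_i\cos\alpha_i+Z_i\sin\alpha_i$. Let $a(w,x)$ be a message from a prefix-free set. Let $f_w:\mathbb R^k\to\{+,-\}^k$ have the form
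$$
f_w(x)_i=f_i\big(w,\,a(w,x),\,x_{\le i}\big).
$$

**Proposition 12.** *Let $\alpha\in(0,\pi/2)^k$. Suppose that*

- *$\mathbb E|a(W,X)|\le b$;*
- *$\Pr[f_W(X)_i\ne\operatorname{sgn}X_i]\le1/9$ for every $i$;*
- *$\Pr[f_W(X)\ne f_W(X^\alpha)]\le1/36$.*

*Then $\|\alpha\|_1\le(54\|\alpha\|_2+180)\sqrt{b+2}$.*

*Proof.* Write $Y=f_W(X)$ and $B=b+2$.

**Smoothing.** Define
$$
P_{w,y}(x)=\Pr[f_w(X^\alpha)=y\mid X=x],\qquad \psi_{w,y}=\max\{0,\,2P_{w,y}-1\}.
$$
Differentiating the Gaussian kernel gives
$$
\partial_iP_{w,y}(x)=\cot\alpha_i\cdot\mathbb E\big[Z_i\mathbf 1[f_w(X^\alpha)=y]\mid X=x\big].
$$
By Bessel's inequality and $\alpha_i\le\tan\alpha_i$, we get $\sum_i\alpha_i^2(\partial_iP_{w,y})^2\le1/4$. At each $x$, at most one $y$ has $P_{w,y}(x)>1/2$. Therefore, almost everywhere,
$$
\sum_y\psi_{w,y}^2\le1,\qquad\sum_i\alpha_i^2\sum_y(\partial_i\psi_{w,y})^2\le1.\tag{4}
$$
Let $E$ be the event $P_{W,Y}(X)\ge3/4$. The third hypothesis and Markov's inequality give $\Pr[E]\ge8/9$. On $E$ we have $\psi_{W,Y}(X)\ge1/2$.

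**Three distributions.** By Kraft's inequality, there is a distribution $q$ on messages with $q(a)\ge2^{-|a|}$. We define three distributions on tuples $(w,a,y,x)$ by their densities. The base measure is the product of the law of $W$, the distribution $q$, counting measure on $\{+,-\}^k$, and $\gamma^k$.

- The distribution $\nu$ is the true law of $(W,a(W,X),Y,X)$ conditioned on $E$. Where its density is nonzero, it equals $1/(q(a)\Pr[E])$.
- The distribution $\lambda$ has density $\prod_i\mathbf 1[y_i=f_i(w,a,x_{\le i})]$. Under $\lambda$, the message is independent of the data.
- The distribution $\mu$ has density $\psi_{w,y}(x)^2/\zeta$, where $\zeta\in(0,1]$ is the normalizing constant.

Almost surely under $\nu$, the density of $\lambda$ is $1$ and the density of $\mu$ is at least $1/4$. Since $\mathbb E_\nu|a|\le9b/8$,
$$
\max\{\mathrm{KL}(\nu\|\lambda),\ \mathrm{KL}(\nu\|\mu)\}\le\tfrac98b\ln2+\ln\tfrac92\le B.\tag{5}
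$$

**One coordinate at a time.** Let $H_i=(W,a,Y_{<i},X_{<i})$. Let $\nu_i,\lambda_i,\mu_i$ be the conditional laws of $X_i$ given $(H_i,Y_i)$ under the three distributions. By (5), all three are defined $\nu$-almost surely.

The law $\lambda_i$ is $\gamma$ conditioned on the set
$$
A_i=\{t:\ f_i(W,a,X_{<i},t)=Y_i\}.
$$
The law $\mu_i$ has density $u_i^2$ with respect to $\gamma$, where $u_i=U_i/\|U_i\|$ and
$$
U_i(t)=\Big(\sum_{y_{>i}}\int\psi_{W,(Y_{\le i},y_{>i})}(X_{<i},t,x_{>i})^2\,d\gamma^{k-i}(x_{>i})\Big)^{1/2}.
$$
Define
$$
d_i^2=\mathbb E_\nu\big\|u_i-\mathbf 1_{A_i}/\sqrt{\gamma(A_i)}\big\|^2,\qquad F_i=\mathbb E_\nu\|u_i'\|^2 .
$$
Both functions in the definition of $d_i$ are nonnegative unit vectors, so $d_i^2\le2$. Comparing each of them with the square root of the density of $\nu_i$ gives
$$
d_i^2\le2\,\mathbb E_\nu\mathrm{KL}(\nu_i\|\mu_i)+2\,\mathbb E_\nu\mathrm{KL}(\nu_i\|\lambda_i).
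$$
Apply the chain rule to (5) in the order $W,a,Y_1,X_1,Y_2,X_2,\dots$. We obtain
$$
\sum_id_i^2\le4B.\tag{6}
$$

The function $U_i$ is Lipschitz. By Cauchy–Schwarz, $|U_i'(t)|$ is at most the expression defining $U_i(t)$ with $\partial_i\psi$ in place of $\psi$. Under $\mu$, the tuple $(W,Y_{\le i},X_{<i})$ has density $\|U_i\|^2/\zeta$. Hence
$$
\mathbb E_\mu\|u_i'\|^2\le\frac1\zeta\,\mathbb E\sum_y(\partial_i\psi_{W,y}(X))^2,
$$
where the last expectation is over the original independent $W$ and $X$. The function $u_i$ does not depend on the message. The $(w,y,x)$-marginal of $\nu$ is at most $9\zeta/2$ times that of $\mu$, because $\Pr[E]\ge8/9$ and $\psi\ge1/2$ on $E$. Combining these facts with (4) gives
$$
\sum_i\alpha_i^2F_i\le9/2.\tag{7}
$$

**The sets $A_i$ are balanced.** Let $e_i=\gamma\{t:f_i(W,a,X_{<i},t)\ne\operatorname{sgn}t\}$, which is a function of $H_i$. If $e_i\le1/4$, then $1/4\le\gamma(A_i)\le3/4$.

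Let $\varepsilon_i^2=\mathbb E_\nu\,\mathrm{KL}\big(\nu(X_i\in\cdot\mid H_i)\,\|\,\gamma\big)$. Under $\lambda$, the law of $X_i$ given $H_i$ is $\gamma$. So the chain rule, now in the order $W,a,X_1,Y_1,X_2,Y_2,\dots$, gives
$$
\sum_i\varepsilon_i^2\le B.\tag{8}
$$
By the second hypothesis, $\nu(Y_i\neq\operatorname{sgn}X_i)\le(1/9)/(8/9)=1/8$. Pinsker's inequality then gives $\mathbb E_\nu e_i\le1/8+\varepsilon_i/\sqrt2$. By Markov's inequality, $\nu(e_i\le1/4)\ge1/2-3\varepsilon_i$.

**Conclusion.** Apply Lemma 11 whenever $e_i\le1/4$, and take expectations under $\nu$. Using Cauchy–Schwarz and $8d_i^2\le12d_i$, we get
$$
\tfrac12\le3\varepsilon_i+12d_i+21d_i\sqrt{F_i}.
$$
Multiply by $\alpha_i$ and sum over $i$. By Cauchy–Schwarz and (6)–(8),
$$
\tfrac12\|\alpha\|_1\le3\|\alpha\|_2\sqrt B+24\|\alpha\|_2\sqrt B+21\sqrt{18B}\le(27\|\alpha\|_2+90)\sqrt B.\qquad∎
$$

### 7.3 Proof of Theorem 3, Part 3

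Let $\mathcal A$ be a $\rho$-replicable $b$-bit algorithm in (L), in which lab $i$ sees $S_1,\dots,S_i$. Every algorithm is local for the complete graph, for which $\kappa=\sum_in_i$. So (2) gives
$$
\sum_in_i\le(420\rho)^2m.\tag{9}
$$
This is the first term of $m_b$. Since $\rho\le10^{-3}$, it also shows that $m\ge n_i$ for every $i$.

**From coins to Gaussians.** Let $\sigma_i=400\tau_i$, and draw independent $\vartheta_i\sim\mathcal N(0,\sigma_i^2)$. Given $\vartheta$, draw independent $\xi_{il}\sim\mathcal N(\vartheta_i,1)$ for $l\in[m]$. Give lab $i$ the coins $\mathbf 1[\xi_{il}>0]$. Their mean is $\Phi(\vartheta_i)$, where $\Phi$ is the Gaussian distribution function.

Let $\bar\xi_i$ be the average of the $\xi_{il}$, and set $X_i=\bar\xi_i/\sqrt{\sigma_i^2+1/m}$. Then $X\sim\gamma^k$. The array of residuals $\Xi=(\xi_{il}-\bar\xi_i)_{i,l}$ is independent of $(\vartheta,X)$. The coins of lab $i$ are determined by $X_i$ and $\Xi$. With $W=(r,\Xi)$, the output of $\mathcal A$ therefore has the form $f_W(X)$ of Section 7.2, and the message has expected length at most $b$.

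**Accuracy.** We have $\Phi(3\tau)\ge1/2+\tau$ for $0\le\tau\le1/4$, by concavity and because $\Phi(3/4)>3/4$. So whenever $|\vartheta_i|\ge3\tau_i$, the only valid answer is $\operatorname{sgn}\vartheta_i$. Moreover,
$$
\Pr[|\vartheta_i|<3\tau_i]\le\frac3{400},\qquad
\Pr[\operatorname{sgn}X_i\ne\operatorname{sgn}\vartheta_i]=\frac1\pi\arctan\frac1{\sigma_i\sqrt m}\le\frac1{400}.
$$
Hence $\Pr[f_W(X)_i\ne\operatorname{sgn}X_i]\le1/10+1/100\le1/9$.

**Stability.** Given $\vartheta$, let $X'$ be an independent copy of $X$. The datasets described by $(X,\Xi)$ and $(X',\Xi)$ are dependent, so we use a phantom run as in [BBE+26]. Given $\vartheta$, draw a third dataset independently of both. Each of the first two datasets forms an independent pair with the third. Replicability and a union bound give $\Pr[f_W(X)\ne f_W(X')]\le2\rho$.

The pair $(X,X')$ is independent of $W$. It has the law of $(X,X^\eta)$, where $\eta_i\in(0,\pi/2)$ satisfies $1-\cos\eta_i=1/(m\sigma_i^2+1)$. We have $m\sigma_i^2\ge1$ and $\eta_i^2/4\le1-\cos\eta_i\le\eta_i^2/2$. Therefore
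$$
\frac1{400}\sqrt{\frac{n_i}m}\le\eta_i\le\frac1{200}\sqrt{\frac{n_i}m}.\tag{10}
$$

Let $\ell=\lfloor1/(72\rho)\rfloor\ge1/(144\rho)$, and let $\alpha=\ell\eta$. Following [KKO18], consider the sequence $X,X^{\eta},X^{2\eta},\dots,X^{\ell\eta}$. Each consecutive pair has the law of $(X,X^\eta)$. Hence
$$
\Pr[f_W(X)\ne f_W(X^\alpha)]\le2\ell\rho\le1/36.
$$
By (9) and (10), $\|\alpha\|_2\le420/(72\cdot200)<1$. So Proposition 12 applies, and
$$
\frac{\sum_i\sqrt{n_i}}{144\cdot400\,\rho\sqrt m}\le\|\alpha\|_1\le234\sqrt{b+2}.
$$
Thus $m=\Omega\big((\sum_i\sqrt{n_i})^2/(\rho^2(b+1))\big)$. Together with (9), this gives $m=\Omega(m_b)$. ∎

## 8 Omitted Proofs

### 8.1 Proof of Lemma 4

Define $\varphi_z(x)=\prod_i\sqrt2\cos(\pi(x_i-z_i))$ on the cube $z+(-\frac12,\frac12)^k$, and $\varphi_z=0$ elsewhere. Then $\varphi_z^2$ is a probability density. The function $\varphi_z$ is Lipschitz, and its $k$ partial derivatives are orthogonal in $L^2(\mathbb R^k)$, each with norm $\pi$. Hence
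$$
\epsilon:=\mathrm{TV}(\varphi_z^2,\varphi_{z'}^2)\le\|\varphi_z-\varphi_{z'}\|_2\le\pi\|z-z'\|_2 .
$$

Draw an infinite sequence of independent trials $(x,s)$, uniform in $[0,1)^k\times[0,1]$. Say that $z$ *accepts* a trial if $s<2^{-k}\varphi_z(\tilde x)^2$ for some $\tilde x\in x+\mathbb Z^k$. There is at most one such $\tilde x$. Let $\mathrm{Round}(z)$ be the point $\tilde x$ of the first trial that $z$ accepts. The first two properties are immediate.

The point $z$ accepts a given trial with probability $2^{-k}$. Both $z$ and $z'$ accept it with the same $\tilde x$ with probability $2^{-k}(1-\epsilon)$. So at least one of them accepts it with probability at most $2^{-k}(1+\epsilon)$. Consider the first trial that either of them accepts. It shows that $\mathrm{Round}(z)=\mathrm{Round}(z')$ with probability at least $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. ∎

### 8.2 Proof of Theorem 1, Part 3

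Take a partition attaining $\Lambda$, and choose its clique $C$ with probability $\sqrt{n(C)}/\Lambda$. This shows that $\kappa\le\sum_C\Lambda\sqrt{n(C)}=\Lambda^2$.

Conversely, let $\mathbf C$ attain $\kappa$, and put $x_i=\Pr[i\in\mathbf C]$. Draw independent copies $\mathbf C_1,\mathbf C_2,\dots$ of $\mathbf C$. Let $B_t$ be the set of labs that appear for the first time in $\mathbf C_t$. Almost surely, the nonempty sets $B_t$ partition $[k]$ into at most $k$ cliques. By Cauchy–Schwarz,
$$
\Lambda^2\le\Big(\sum_{t:B_t\ne\emptyset}\frac1t\Big)\Big(\sum_tt\,n(B_t)\Big)\le(1+\ln k)\sum_tt\,n(B_t).
$$
The time at which lab $i$ first appears has mean $1/x_i$. So the last sum has expectation $\sum_in_i/x_i=\kappa$. ∎

### 8.3 Proof of Corollary 2

Every random clique satisfies $\sum_i\Pr[i\in\mathbf C]\le\omega$. By Cauchy–Schwarz, $\kappa\ge nk^2/\omega$.

Now suppose that some random clique contains every lab with probability at least $x$. By deleting members at random, we may make all of these probabilities equal to $x$. Construct the sets $B_t$ as in Section 8.2. By Jensen's inequality,
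$$
\Lambda\le\sum_{t\ge1}\sqrt{\mathbb E\,n(B_t)}=\sum_{t\ge1}\sqrt{nk\,x(1-x)^{t-1}}\le2\sqrt{nk/x}.
$$
It therefore suffices to achieve $x=\Omega(\omega/k)$.

In the first four rows of the table, choose a uniformly random part of a partition into $O(k/\omega)$ cliques. In the first three rows, the parts are the batches, intervals of at most $L+1$ labs, and singletons. In the fourth row, mutual visibility is an Erdős–Rényi graph with edge probability $0.99^2$. With high probability, it has clique number $\Theta(\log k)$ and a partition into $O(k/\log k)$ cliques [GM75]. In the last row, apply a uniformly random automorphism of the network to a largest clique. ∎

## References

[BBE+26] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

[BBJK11] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. Index coding with side information. *IEEE Transactions on Information Theory*, 2011.

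[BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

[BM20] M. Braverman and D. Minzer. Optimal tiling of the Euclidean space using symmetric bodies. arXiv:2011.04071, 2020.

[DB26] R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.

[DP08] M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

[ES81] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[Fei10] U. Feige. On optimal strategies for a hat game on graphs. *SIAM Journal on Discrete Mathematics*, 2010.

[GM75] G. Grimmett and C. McDiarmid. On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1975.

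[HIK+24] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

[Hol09] T. Holenstein. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing*, 2009.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[KKO18] G. Kindler, N. Kirshner, and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel Journal of Mathematics*, 2018.

[KORW08] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

[KVYZ23] A. Karbasi, G. Velegkas, L. Yang, and F. Zhou. Replicability in reinforcement learning. *NeurIPS*, 2023.

[Lov79] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 1979.

[MM77] L. Modica and S. Mortola. Un esempio di Γ-convergenza. *Bollettino dell'Unione Matematica Italiana B*, 1977.

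[Raz98] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
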